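\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\def\RR{\mathbb R}
\def\SS{\mathbb S}
\def\EE{\mathbb E}
\def\XX{\mathbb X}
\def\YY{\mathbb Y}
\def\K{\mathcal K}
\def\N{\mathcal N}
\def\G{\mathcal G}
\def\e{\epsilon}

\begin{document}
\title{The condition number of tractable approximation by general shallow networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $G$ be a H\"older continuous kernel on a product of finite dimensional compact metric spaces. The functions $x\mapsto\int G(x,y)d\tau(y)$, $\|\tau\|_{TV}\le1$, can be approximated uniformly within $\e$ by $G$-networks whose size is polynomial in $1/\e$ and the dimensions. We determine what this costs in conditioning. We allow any model, any norm on its parameters, and any rule for selecting them, continuous or not. The condition number is the Lipschitz constant of the model times the sensitivity of the rule to perturbations of size $\e$. For every such kernel, polynomially many parameters suffice with condition number $\e^{-2/5}$, up to a logarithm and a factor linear in the dimensions. Conversely, an exponent below $2/5$ is possible only if linear methods already avoid the curse of dimensionality for targets with bounded densities. For ReLU kernels on the $q$-dimensional sphere, any exponent below $2/5$ forces $\e^{-cq}$ parameters, whatever the architecture.
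\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Approximating a smooth function of $q$ variables within $\e$ generally takes $\e^{-cq}$ parameters. The best known classes that escape this curse of dimensionality consist of averages of neurons.

\begin{definition}
Let $\XX,\YY$ be compact metric spaces and $G:\XX\times\YY\to\RR$ be continuous. A \textbf{$G$-network} with $N$ neurons is a function $\sum_{k=1}^Na_kG(\circ,y_k)$. The \textbf{variation class} of $G$ is
$$
\K=\K(G)=\Big\{\int_\YY G(\circ,y)d\tau(y):\ \|\tau\|_{TV}\le1\Big\}\subset C(\XX).
$$
The symbol $\|\cdot\|$ denotes the uniform norm.
\end{definition}

Mhaskar \cite{M20} and Mhaskar and Mao \cite{MM} proved uniform error bounds of the form $CN^{-s}$ for such functions. Their bounds are \emph{dimension independent}, since $s\ge1/2$. Those in \cite{MM} are also \emph{tractable}, since $C$ is polynomial in the dimensions.

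Both papers come with a warning. These bounds are obtained by choosing a network separately for each target. The explicit and stable construction in \cite{M19} gives only $N^{-2/q}$ for ReLU networks. This raises the question whether a tractable method must be unstable, and if so, by how much.

Continuity of the parameters in the target is not an adequate test here. A continuous rule can be extremely sensitive, while any rule that rounds its output is discontinuous. When the goal is accuracy $\e$, it is more relevant to know how far the parameters can move when the target moves by $\e$. Accordingly, let $\Theta:\K\to\RR^n$ select the parameters, let $M$ turn parameters into functions, and assume $\|f-M\Theta f\|\le\e$ on $\K$. For a norm $\|\cdot\|_*$ on $\RR^n$, consider the \emph{condition number}
\begin{equation}\label{eq:cond}
\Gamma=\operatorname{Lip}(M)\cdot\frac1\e\sup_{\|f-g\|\le\e}\|\Theta f-\Theta g\|_*.
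\end{equation}
The model $M$ need not be a shallow network. A lookup table, which sends the points of an $\e$-net of $\K$ to distinct vertices of a cube, has polynomially many parameters and $\Gamma=O(1/\e)$. A linear method has $\Gamma=O(1)$, but may need exponentially many parameters.

The purpose of this paper is to locate the transition between these two regimes. It occurs at
$$
\Gamma\approx\e^{-2/5}.
$$
Up to logarithmic and dimensional factors, this condition number is attainable with polynomially many parameters for every H\"older continuous kernel. If a smaller power is attainable, then the kernel has a tractable approximation of low rank, in the mean over $y$. For ReLU networks, the number of parameters therefore jumps at the exponent $2/5$ from $O(q^2\e^{-4})$ to $\e^{-cq}$.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:setup} gives the set up. The main theorems are in Section~\ref{sec:main}, and they are applied to ReLU$^\gamma$, zonal and Laplace networks in Section~\ref{sec:examples}. Section~\ref{sec:prelim} collects the tools. The proofs are in Sections~\ref{sec:proofs} and \ref{sec:exproofs}.

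\section{Related Works}\label{sec:related}

Barron \cite{Barron} proved the rate $N^{-1/2}$ for shallow networks and showed that fixed bases suffer from the curse of dimensionality on the same classes. Sharp rates for ReLU$^\gamma$ networks are due to Siegel and Xu \cite{SX} in $L^2$ and to Siegel \cite{Siegel} in the uniform norm. Mao and Xu \cite{MX} count bits in place of parameters. None of these results limits the sensitivity of the parameters to the target.

Widths with continuous parameter selection were introduced by DeVore, Howard and Micchelli \cite{DHM}. The closest predecessor of this paper is the work of Cohen, DeVore, Petrova and Wojtaszczyk \cite{CDPW}, who require both $\Theta$ and $M$ to be Lipschitz. They show that in a Hilbert space this is compatible with the rate of the entropy numbers, and ask what happens in other Banach spaces. Our lower bounds apply to their methods, but assume much less: nothing is required of $\Theta$ at scales below $\e$. Lipschitz widths \cite{PW} restrict $M$ alone. In $L^2$, even linear measurements give dimension independent rates for the ReLU class \cite{Win}.

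For the usual weights of a network, it is known that best approximation is not continuous \cite{KKV}, and that uniformly close networks need not have close weights \cite{PRV,BEG}. Those results concern a particular parametrization, whereas ours concern all parametrizations.

Our problem is equivalent, up to constants, to embedding an $\e$-net of $\K$ with small distortion into some normed space of low dimension. Matou\v sek \cite{Mat}, by counting, and Naor \cite{Naor}, by spectral gaps, showed that some finite metric spaces admit no such embeddings. The obstruction found here is of a different kind.

Several ingredients of our proofs are borrowed. Averaging a map over random perturbations is familiar from Bourgain's discretization theorem \cite{Bourgain}. The use of Bessel's inequality to find a direction that a test cannot see recalls statistical query lower bounds \cite{Blum}. The second moment computation for a hidden subset is standard in signal detection \cite{Baraud}. The upper bound uses entropic smoothing of a matrix game (cf.\ \cite{Nesterov}), and random projection to pass from a Hilbert space factorization to low rank \cite{JL,ALSV}.

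\section{Set up}\label{sec:setup}

The letters $c,C$ denote positive constants whose values may change. They are absolute unless stated otherwise. Throughout, $0<\e\le1$, $\Gamma\ge1$, and $|\cdot|$ denotes a Hilbert space norm.

\subsection{Kernels}

\begin{definition}\label{def:kernel}
Let $D\ge1$. A continuous kernel $G$ with $|G|\le1$ is of \textbf{class $\G(D)$} if for every $t\in(0,1]$ there are sets $X_t\subset\XX$, $Y_t\subset\YY$, with at most $(2/t)^D$ points each, such that
$$
\sup_{x\in\XX}\min_{x'\in X_t}\|G(x,\circ)-G(x',\circ)\|\le t,\qquad
\sup_{y\in\YY}\min_{y'\in Y_t}\|G(\circ,y)-G(\circ,y')\|\le t.
$$
\end{definition}

\begin{example}\label{ex:holder}
Suppose that $\XX$ and $\YY$ can be covered by $\mathfrak Cr^{-Q}$ balls of radius $r$ for each $r\le1$, as in \cite{MM}, where $\mathfrak C,Q\ge1$. Let $|G|\le1$, and let $G$ be H\"older continuous in each variable with exponent $\alpha\le1$ and constant $L\ge1$. Then one may take $D=\log_2\mathfrak C+(Q/\alpha)\log_2(2L)$.
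\end{example}

\subsection{Approximation schemes}

\begin{definition}\label{def:scheme}
An \textbf{$(n,\Gamma,\e)$-scheme} for $\K$ consists of a real normed space $(Z,\|\cdot\|_*)$ of dimension at most $n$, and maps $\Theta:\K\to Z$, $M:\Theta(\K)\to C(\XX)$, such that for all $f,g\in\K$,
\begin{align}
\|f-M\Theta f\|&\le\e,\label{eq:acc}\\
\|\Theta f-\Theta g\|_*&\le\|f-g\|+\e,\label{eq:enc}\\
\|M\Theta f-M\Theta g\|&\le\Gamma\|\Theta f-\Theta g\|_*.\label{eq:dec}
\end{align}
\end{definition}

Since $\K$ is convex, a method with condition number \eqref{eq:cond} is such a scheme. Indeed, rescale the norm so that the supremum in \eqref{eq:cond} equals $\e$, and cut the segment from $f$ to $g$ into pieces of length at most $\e$. In the other direction, a scheme has condition number at most $2\Gamma$.

Conditions \eqref{eq:acc} and \eqref{eq:dec} imply
\begin{equation}\label{eq:sep}
\|f-g\|\le\Gamma\|\Theta f-\Theta g\|_*+2\e.
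\end{equation}
Conversely, if \eqref{eq:sep} holds, then
\begin{equation}\label{eq:mcshane}
M(z)(x)=\e+\inf_{g\in\K}\{g(x)+\Gamma\|z-\Theta g\|_*\}
\end{equation}
satisfies \eqref{eq:acc} and is $\Gamma$-Lipschitz on all of $Z$. Each $M(z)$ is continuous because $\K$ is equicontinuous. We may also allow $\|\cdot\|_*$ to be a seminorm, by passing to the quotient.

\subsection{Linear approximation}

\begin{definition}\label{def:widths}
For $m\ge1$, let
$$
\Delta_m(G)=\sup\min_{1\le j\le m}\Big\|\int_\YY G(\circ,y)\psi_j(y)d\nu(y)\Big\|.
$$
The supremum is over probability measures $\nu$ on $\YY$ and mutually orthogonal $\psi_1,\dots,\psi_m\in L^2(\nu)$ with $|\psi_j|\le1$. Further, let
$$
\lambda_m(G)=\sup_\nu\ \inf_{u_j,v_j}\ \sup_{x\in\XX}\int_\YY\Big|G(x,y)-\sum_{j=1}^mu_j(x)v_j(y)\Big|d\nu(y),
$$
where $u_j:\XX\to\RR$ and $v_j\in L^1(\nu)$.
\end{definition}

For a given $\nu$, the infimum above is the least uniform error of a linear method of rank $m$ on the targets $\int G(\circ,y)\psi(y)d\nu(y)$, $|\psi|\le1$.

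\begin{lemma}\label{lem:widths}
$\lambda_m(G)\le\Delta_m(G)$.
\end{lemma}
\begin{proof}
Fix $\nu$ and a positive number $\sigma$ below the corresponding infimum. Suppose that $\psi_1,\dots,\psi_{j-1}$ have been chosen, $j\le m$. Some $G(x,\circ)$ has $L^1(\nu)$-distance greater than $\sigma$ from their span. The Hahn--Banach theorem gives $\psi_j$ orthogonal to this span, with $|\psi_j|\le1$ and $\int G(x,y)\psi_j(y)d\nu(y)>\sigma$.
\end{proof}

\section{Main Results}\label{sec:main}

The first theorem converts any well conditioned scheme, however nonlinear, into a linear approximation.

\begin{theorem}\label{thm:lower}
Let $G\in\G(D)$, and suppose that $\K(G)$ has an $(n,\Gamma,\e)$-scheme. Then for every integer $T\ge1$,
\begin{equation}\label{eq:lower}
\Delta_{nT^{16}}(G)\le C\Gamma\big(T^3\e+\sqrt D\,T^{-2}\big).
\end{equation}
In particular, with $m=n\lceil(\sqrt D/\e)^{1/5}\rceil^{16}$,
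\begin{equation}\label{eq:lower2}
\lambda_m(G)\le\Delta_m(G)\le CD^{3/10}\,\Gamma\,\e^{2/5}.
\end{equation}
\end{theorem}

The second theorem shows that the exponent $2/5$ is exact.

\begin{theorem}\label{thm:upper}
Let $G\in\G(D)$. For every $\e\in(0,1]$, $\K(G)$ has an $(n,\Gamma,\e)$-scheme with
$$
n\le CD^2\e^{-16/5}\log(2/\e),\qquad \Gamma\le CD\,\e^{-2/5}\log(2/\e).
$$
Each approximant $M\Theta f$ is a $G$-network with at most $CD\e^{-2}$ neurons and $\sum_k|a_k|\le1$.
\end{theorem}

Solving \eqref{eq:lower2} for $n$ gives the following.

\begin{corollary}\label{cor:curse}
Let $G\in\G(D)$ satisfy $\Delta_m(G)\ge c_0m^{-s}$ for all $m$, where $c_0,s>0$. Let $0\le\theta<2/5$. Every $(n,\e^{-\theta},\e)$-scheme for $\K(G)$ has
$$
n\ge c(c_0,s,D)\,\e^{\frac{16}5-\frac1s\left(\frac25-\theta\right)}.
$$
\end{corollary}

Thus, whenever the linear errors $\lambda_m$ decay no faster than $m^{-O(1/q)}$, the critical exponent is $2/5$, regardless of the kernel.

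\begin{remark}
Theorem~\ref{thm:lower} extends to randomized training. Let $\Theta$ and $M$ depend on a random seed, with $Z$ fixed. Assume \eqref{eq:dec} for each seed, \eqref{eq:acc} in the mean, and \eqref{eq:enc} in the root mean square. The proof applies with the seed adjoined to the variable $b$ of Section~\ref{sec:random}.
\end{remark}

\begin{remark}
The uniform norm is essential. In $L^p(\mu)$, with $1\le p<\infty$ and $\mu$ a probability measure, let $\Theta f$ consist of the values of $f$ at $n$ random points, and use the empirical $L^p$ norm. Apply symmetrization, the contraction principle \cite{LT}, and Lemma~\ref{lem:sampling} for the transposed kernel. For some choice of the points, the true and empirical values of $\|f-g\|_p^p$ then differ by at most $C_p\sqrt{D/n}$ for all $f,g\in\K$. So the analogues of \eqref{eq:enc} and \eqref{eq:sep} hold with $\Gamma=1$ and $n=O_p(D\e^{-2p})$.
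\end{remark}

\begin{remark}
We do not claim that the exponent $16/5$, the logarithms or the powers of $D$ are optimal. The parameters in Theorem~\ref{thm:upper} encode a network but are not its weights, and we make no claim about the cost of computing them.
\end{remark}

\section{Examples}\label{sec:examples}

The three families of kernels treated in \cite{MM} all have tractable approximation. Their conditioning is very different.

\subsection{ReLU networks}

\begin{theorem}\label{thm:relu}
Let $\gamma\ge1$ and $q\ge2$ be integers, and $G(x,y)=(x\cdot y)_+^\gamma$ for $x,y$ in the unit sphere $\SS^q\subset\RR^{q+1}$. The constants below depend only on $\gamma$, and in {\rm(c)} also on $\theta$.
\begin{itemize}
\item[(a)] For every $\e$, there is an $(n,\Gamma,\e)$-scheme for $\K(G)$ with $n\le Cq^2\e^{-16/5}\log(2/\e)$ and $\Gamma\le Cq\,\e^{-2/5}\log(2/\e)$.
\item[(b)] Every $(n,\Gamma,\e)$-scheme for $\K(G)$ satisfies, with $\Lambda=q\log(2q)+\log(n\Gamma)$,
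$$
\e\,\Gamma^{5/2}\ge c\,q^{-\gamma-1}\Lambda^{-3/4}\big(n\Gamma^8\Lambda^4\big)^{-(\gamma+1)/q}.
$$
\item[(c)] Let $0\le\theta<2/5$, $q\ge C$ and $\e\le q^{-C}$. Every $(n,\e^{-\theta},\e)$-scheme for $\K(G)$ has $n\ge\e^{-cq}$.
\end{itemize}
\end{theorem}

For $\gamma=1$, fixed $q$ and bounded $\Gamma$, part (b) says that no model with $n$ parameters, deep or shallow, improves on $n^{-2/q}$ by more than a power of $\log n$. Without a bound on $\Gamma$, the rate $n^{-1/2-3/(2q)}$ is attained \cite{Siegel}.

\subsection{Zonal function and Laplace networks}

\begin{theorem}\label{thm:zonal}
Let $q\le Q$ and $\gamma>0$. Let $G$ be either $2^{-\gamma}(1-x\cdot y)^\gamma$ on $\SS^Q\times\SS^q$, or $\exp(-|x-y|)$ on the product of the unit balls of $\RR^Q$ and $\RR^q\subset\RR^Q$. Then $\K(G)$ has an $(n,1,\e)$-scheme with $n\le C_\gamma Q\e^{-2}\log(2/\e)$.
\end{theorem}

This is a direct application of the low rank approximation argument of \cite{ALSV}, and is included for contrast.

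\section{Preliminaries for the Proofs}\label{sec:prelim}

In this section and the next, $G\in\G(D)$. We use symmetrization, Dudley's entropy bound and Gaussian concentration in their standard forms \cite{LT}.

\subsection{Sampling}

\begin{lemma}\label{lem:sampling}
Let $(c_i,y_i)$, $1\le i\le k$, be independent and identically distributed in $\RR\times\YY$, with $\EE c_1^2\le4$. Then
$$
\EE\Big\|\frac1k\sum_{i=1}^kc_iG(\circ,y_i)-\EE[c_1G(\circ,y_1)]\Big\|\le C\sqrt{D/k}.
$$
For $0<t\le1$, $\K$ has a $t$-net $\N$ with $\log|\N|\le CD^2t^{-2}\log(2/t)$, consisting of $G$-networks with at most $CDt^{-2}$ neurons and $\sum|a_k|\le1$.
\end{lemma}
\begin{proof}
Symmetrize with random signs $r_i$ and condition on the pairs $(c_i,y_i)$. The process $\sum_ir_ic_iG(x,y_i)$ is sub-Gaussian for the pseudometric $(\sum_ic_i^2)^{1/2}\|G(x,\circ)-G(x',\circ)\|$. By Dudley's bound, its expected uniform norm is at most
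$$
C\Big(\sum_ic_i^2\Big)^{1/2}\Big(1+\int_0^1\sqrt{D\log(2/u)}\,du\Big).
$$
This proves the first claim. It follows that each $f\in\K$ is within $t/2$ of some $k^{-1}\sum_ic_iG(\circ,y_i)$ with $c_i\in\{0,\pm1\}$ and $k=\lceil CDt^{-2}\rceil$. Move each $y_i$ into $Y_{t/2}$ and count the possibilities.
\end{proof}

\subsection{A quadratic representation}

\begin{lemma}\label{lem:quadratic}
Let $\e\le\delta\le1$ and $\ell=D\log(2/\e)$. There are a map $v$ from $\K$ into the unit sphere of a Euclidean space, and symmetric matrices $B_x$, $x\in\XX$, of operator norm at most $1$, such that
\begin{equation}\label{eq:quadratic}
|f(x)-\langle B_xv(f),v(f)\rangle|\le5\delta,\qquad |v(f)-v(g)|\le\frac\ell\delta\|f-g\|
\end{equation}
for all $f,g\in\K$ and $x\in\XX$. Consequently,
\begin{equation}\label{eq:quadsep}
\|f-g\|\le2|v(f)-v(g)|+10\delta.
\end{equation}
\end{lemma}
\begin{proof}
List the functions $\pm G(\circ,y)$, $y\in Y_\delta$, as $g_i$, and the functionals $h\mapsto\pm h(x)$, $x\in X_\delta$, as $\chi_j$. Each list has at most $e^{2\ell}$ entries. For probability vectors $\tau,\mu$, write $g_\tau=\sum_i\tau_ig_i$ and $\chi_\mu=\sum_j\mu_j\chi_j$. Let $S$ denote Shannon entropy, so that $0\le S\le2\ell$, and put $\beta=2\ell/\delta$. The function
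$$
\chi_\mu(g_\tau-f)+\beta^{-1}(S(\mu)-S(\tau))
$$
is strictly convex in $\tau$ and strictly concave in $\mu$. Its unique saddle point satisfies
\begin{equation}\label{eq:gibbs}
\tau_i\propto\exp(-\beta\chi_\mu(g_i)),\qquad\mu_j\propto\exp(\beta\chi_j(g_\tau-f)).
\end{equation}
Set $v(f)=(\sqrt{\tau_i})_i$ and $B_x=\operatorname{diag}(g_i(x))$, so that $\langle B_xv(f),v(f)\rangle=g_\tau(x)$.

Some probability vector $\tau^0$ has $\|g_{\tau^0}-f\|\le\delta$. The saddle point inequalities give, for every $j$,
$$
\chi_j(g_\tau-f)\le\chi_\mu(g_{\tau^0}-f)+4\ell/\beta\le3\delta.
$$
Since $g_\tau-f\in2\K$, passing from $X_\delta$ to $\XX$ costs at most $2\delta$. This proves the first inequality.

Let $(\tau',\mu')$ be the saddle point for $g$, and let $J(p,p')=\sum_i(p_i-p_i')\log(p_i/p_i')$. When \eqref{eq:gibbs} is substituted in the following sum, the bilinear terms cancel:
$$
J(\tau,\tau')+J(\mu,\mu')=\beta(\chi_\mu-\chi_{\mu'})(g-f)\le\|\mu-\mu'\|_1^2+\tfrac14\beta^2\|f-g\|^2.
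$$
For probability vectors, $J(p,p')\ge4|\sqrt p-\sqrt{p'}|^2\ge\|p-p'\|_1^2$. Hence $|v(f)-v(g)|\le\beta\|f-g\|/4$.
\end{proof}

\subsection{Random projection}

We use the Johnson--Lindenstrauss lemma \cite{JL} in its inner product form.

\begin{lemma}\label{lem:JL}
Let $B\ge1$ and $0<t\le1$. Given $N\ge2$ vectors of norm at most $B$ in a Hilbert space, there is a linear map into $\RR^n$, $n\le CB^4t^{-2}\log N$, that changes each of their inner products by at most $t$.
\end{lemma}

\section{Proofs of the Main Results}\label{sec:proofs}

\subsection{The random networks}\label{sec:random}

For the lower bound we use a random network with $k$ heavy neurons and $H\gg k$ light ones. We shift the heavy weights in $T$ steps. In the uniform norm, each step can be imitated closely by biasing $k$ of the light neurons. The network does not record which light neurons were biased. As a result, for a suitable direction of the shift, the bias has almost no effect on the parameters once these are averaged over the $k$ neurons concerned. The whole shift then moves the function much farther than it moves the parameters.

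Fix a scheme and an integer $T\ge1$, and put
$$
k=T^4,\qquad H=T^6,\qquad m=nT^{16}.
$$
Fix $\nu$ and $\psi_1,\dots,\psi_m$ as in Definition~\ref{def:widths}. Let $f_j=\int G(\circ,y)\psi_j(y)d\nu(y)$ and $\sigma=\min_j\|f_j\|$. We may assume $\sigma>0$.

After a translation, $\Theta0=0$, so that $\|\Theta f\|_*\le2$ on $\K$. Let $\pi$ be a Borel nearest point map from $C(\XX)$ onto a finite $T^{-5}$-net of $\K$ contained in $\K$. Put $\rho(f)=\|f-\pi f\|$ and $\tilde\Theta=\Theta\circ\pi$. This is a Borel map, and by \eqref{eq:enc} and \eqref{eq:sep}, all $f,g\in C(\XX)$ satisfy
\begin{align}
\|\tilde\Theta f-\tilde\Theta g\|_*&\le\|f-g\|+\e+\rho(f)+\rho(g),\label{eq:enc2}\\
\|f-g\|&\le\Gamma\|\tilde\Theta f-\tilde\Theta g\|_*+2\e+\rho(f)+\rho(g).\label{eq:sep2}
\end{align}

For $b=(\zeta_i,z_i)_{i=1}^k$ and $\omega=(c_i,y_i)_{i=1}^H$, with entries in $\RR\times\YY$, define
$$
F(b,\omega)=\frac1{6k}\sum_{i=1}^k\zeta_iG(\circ,z_i)+\frac1{6H}\sum_{i=1}^Hc_iG(\circ,y_i),\qquad\phi(b,\omega)=\tilde\Theta F(b,\omega).
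$$
The function $\phi$ is symmetric in the $H$ entries $\omega_i=(c_i,y_i)$.

Now let $z_i,y_i$ have law $\nu$, let $\zeta_i,\xi_i$ be standard Gaussian, and let $s_i$ be uniform signs, all independent. Put $c_i=\xi_i+s_i/T$, and let $P$ be the law of $\omega_i$. For an index $j$ to be chosen, we consider three modifications.
\begin{itemize}
\item For $t=0,\dots,T$, let $b^t=(\zeta_i+tT^{-3}\psi_j(z_i),z_i)_{i=1}^k$.
\item Obtain $\omega^*$ from $\omega$ by replacing $s_i$, $i\le k$, with signs $s_i^*$ such that $\EE[s_i^*\mid y_i]=\psi_j(y_i)$. Each $s_i^*$ is generated from $y_i$ and fresh randomness.
\item Obtain $\tilde\omega$ from $\omega$ by replacing $\omega_1,\dots,\omega_k$ with independent copies.
\end{itemize}

Let $F$ be any of $F(b^t,\omega)$, $F(b^t,\omega^*)$, $F(b^t,\tilde\omega)$. The absolute values of its weights sum to at most $(2+\bar\zeta+\bar\xi)/6$. Here $\bar\zeta$ and $\bar\xi$ are averages of $k$ and $H$ absolute values of independent standard Gaussians. Thus $\operatorname{dist}(F,\K)\le(\bar\zeta-2)_++(\bar\xi-2)_+$. Each average exceeds $1+u$ with probability at most $e^{-ku^2/2}$, so
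\begin{equation}\label{eq:rho}
\EE\rho(F)\le T^{-5}+Ce^{-T^4/2}\le CT^{-5}.
\end{equation}

Finally, write $\omega''=(\omega_{k+1},\dots,\omega_H)$ and
$$
A_t=\EE[\phi(b^t,\omega)\mid b,\omega''],\qquad A_t^*=\EE[\phi(b^t,\omega^*)\mid b,\omega''].
$$
The following lemma is the only place where the number of parameters is used.

\begin{lemma}\label{lem:blind}
The index $j$ can be chosen so that $\EE\|A_t^*-A_t\|_*\le CT^{-5}$ for all $t=0,\dots,T$.
\end{lemma}
\begin{proof}
\emph{Step 1. The biased law.} Conditionally on its sign $s$, the weight $c=\xi+s/T$ has density $\exp(sc/T-1/(2T^2))$ with respect to the standard Gaussian law. Therefore $\omega_i^*$, $i\le k$, has law $(1+e_j)P$, where
$$
e_j(c,y)=\psi_j(y)\tanh(c/T).
$$
In $L^2(P)$ the functions $e_1,\dots,e_m$ are nonzero, mutually orthogonal and of mean zero. Moreover $\|e_j\|_2^2\le T^{-2}\EE c_1^2\le2T^{-2}$.

\emph{Step 2. Choice of $j$.} By John's theorem, $Z$ carries a Euclidean norm with $\|z\|_*\le|z|\le\sqrt n\|z\|_*$. We regard $\phi$ as an element of the Hilbert space of square integrable $Z$-valued functions of $(b,\omega)$. Then $\|\phi\|_2^2\le4n$. Let $\Pi_{ij}$ be the orthogonal projection onto $e_j$ in the variable $\omega_i$, and set
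$$
\phi_j=\phi-\prod_{i=1}^H(I-\Pi_{ij})\phi.
$$
For fixed $j$ these projections commute, so $\|\phi_j\|_2^2\le\sum_i\|\Pi_{ij}\phi\|_2^2$. For fixed $i$ their ranges are orthogonal. Hence $\sum_j\|\phi_j\|_2^2\le4nH$, and we choose $j$ with
\begin{equation}\label{eq:phij}
\|\phi_j\|_2\le2\sqrt{nH/m}=2T^{-5}.
\end{equation}

The function $\phi-\phi_j$ is orthogonal to $e_j$ in each variable $\omega_i$. Expanding $\prod_{i\le k}(1+e_j(\omega_i))$, we see that its integrals over $\omega_1,\dots,\omega_k$ are the same for the biased and the unbiased law. The law of $b^t$ is absolutely continuous with respect to that of $b$, so
\begin{equation}\label{eq:blind}
\EE\|A_t^*-A_t\|_*\le\EE|\phi_j(b^t,\omega^*)|+\EE|\phi_j(b^t,\omega)|.
\end{equation}

\emph{Step 3. Removing the shifts.} Let $W_t$ be the density of the law of $b^t$ with respect to that of $b$. Then
$$
\EE W_t(b)^2=\EE\exp\Big(t^2T^{-6}\sum_{i=1}^k\psi_j(z_i)^2\Big)\le e.
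$$
Since $\phi_j$ is symmetric in $\omega_1,\dots,\omega_H$, we may average over the positions of the biased entries:
$$
\EE|\phi_j(b^t,\omega^*)|=\EE\big[|\phi_j(b,\omega)|\,W_t(b)W(\omega)\big],\qquad
W(\omega)=\binom Hk^{-1}\sum_{|I|=k}\prod_{i\in I}(1+e_j(\omega_i)).
$$
Let $I,I'$ be independent uniform $k$-subsets of $\{1,\dots,H\}$. A given set of $r$ elements lies in $I'$ with probability at most $(k/H)^r$. Therefore
$$
\EE W^2=\EE(1+\|e_j\|_2^2)^{|I\cap I'|}\le\sum_{r=0}^k\binom kr\Big(\frac{k\|e_j\|_2^2}H\Big)^r\le\exp\Big(\frac{2k^2}{HT^2}\Big)=e^2.
$$
As $b$ and $\omega$ are independent, the Cauchy--Schwarz inequality bounds both terms in \eqref{eq:blind} by $C\|\phi_j\|_2$. Now use \eqref{eq:phij}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Take $j$ from Lemma~\ref{lem:blind}, and put
$$
U=\frac1k\sum_{i=1}^k\psi_j(z_i)G(\circ,z_i),\qquad V=\frac1k\sum_{i=1}^k(s_i^*-s_i)G(\circ,y_i).
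$$
Both have mean $f_j$, so Lemma~\ref{lem:sampling} gives $\EE\|U-V\|\le C\sqrt D\,T^{-2}$. Since $k/(HT)=T^{-3}$,
$$
F(b^{t+1},\omega)-F(b^t,\omega^*)=\frac{U-V}{6T^3},\qquad 0\le t<T.
$$
By Jensen's inequality, \eqref{eq:enc2} and \eqref{eq:rho}, we have $\EE\|A_{t+1}-A_t^*\|_*\le\e+C\sqrt D\,T^{-5}$. Adding the estimate of Lemma~\ref{lem:blind} and summing over $t$, we obtain
\begin{equation}\label{eq:telescope}
\EE\|A_T-A_0\|_*\le T\e+C\sqrt D\,T^{-4}.
\end{equation}

Next we remove the averaging at the two ends. Note that $A_t=\EE[\phi(b^t,\tilde\omega)\mid b,\omega]$. Only $k$ light neurons are resampled, and their weights have mean zero. Hence Lemma~\ref{lem:sampling} gives
$$
\EE\|F(b^t,\tilde\omega)-F(b^t,\omega)\|\le C\sqrt{Dk}/H=C\sqrt D\,T^{-4}.
$$
As before, $\EE\|A_t-\phi(b^t,\omega)\|_*\le\e+C\sqrt D\,T^{-4}$. Using this for $t=0$ and $t=T$ in \eqref{eq:telescope}, we get
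\begin{equation}\label{eq:close}
\EE\|\phi(b^T,\omega)-\phi(b^0,\omega)\|_*\le3T\e+C\sqrt D\,T^{-4}.
\end{equation}

On the other hand, $F(b^T,\omega)-F(b^0,\omega)=U/(6T^2)$, and $\EE\|U\|\ge\|f_j\|\ge\sigma$. Take expectations in \eqref{eq:sep2} for this pair. By \eqref{eq:rho}, \eqref{eq:close} and $\Gamma\ge1$,
$$
\frac\sigma{6T^2}\le C\Gamma\big(T\e+\sqrt D\,T^{-4}\big).
$$
The supremum over $\nu$ and $\psi_1,\dots,\psi_m$ gives \eqref{eq:lower}. The choice $T=\lceil(\sqrt D/\e)^{1/5}\rceil$ and Lemma~\ref{lem:widths} give \eqref{eq:lower2}.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}

By Lemma~\ref{lem:quadratic}, point evaluation is nearly a quadratic form in $v(f)$. We replace this form by its tangent at a base point and cut the tangent off with a Gaussian. The resulting test functions are inner products of bounded vectors, so their rank can be reduced.

Put $T=\e^{-1/5}$ and $\ell=D\log(2/\e)$. Let $\N$ be the $\e/2$-net from Lemma~\ref{lem:sampling}; we may assume $|\N|\ge2$. Let $v$ and $B_x$ be given by Lemma~\ref{lem:quadratic} with $\delta=T^{-3}$. Let $w$ be the map given by the same lemma with $\delta=T^{-2}$. Then
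\begin{equation}\label{eq:Psi}
\Psi=(Tv,T^2w)\quad\text{satisfies}\quad|\Psi(f)-\Psi(g)|\le2\ell T^4\|f-g\|.
\end{equation}

\emph{Step 1. The test functions.} Fix distinct $h,h'\in\N$. Choose $x\in\XX$ with $|h'(x)-h(x)|=\|h'-h\|$, and a unit vector $u$ with $\langle u,w(h')-w(h)\rangle=|w(h')-w(h)|$. For $f\in\N$ let
\begin{gather*}
R(f)=|\Psi(f)-\Psi(h)|,\qquad L(f)=2\langle B_xv(h),v(f)-v(h)\rangle,\\
S(f)=\langle B_x(v(f)-v(h)),v(f)-v(h)\rangle.
\end{gather*}
To the pair $(h,h')$ we attach four functions on $\N$:
$$
\varphi_1=e^{-R^2}L,\qquad\varphi_2=T^{-2}e^{-R^2},\qquad\varphi_3=\langle u,w\rangle,\qquad\varphi_4=T^{-3}\mathbf 1_{\{h\}}.
$$
Let $\mathcal F$ be the collection of all these functions, over all pairs. Put $d(f,g)=\max_{\varphi\in\mathcal F}|\varphi(f)-\varphi(g)|$. We claim that
\begin{equation}\label{eq:claim}
\tfrac1{22}\|f-g\|\le d(f,g)\le C\ell T^2(\|f-g\|+\e),\qquad f,g\in\N.
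\end{equation}

By \eqref{eq:quadratic} and \eqref{eq:quadsep},
\begin{gather}
|f(x)-h(x)-L(f)-S(f)|\le10T^{-3},\qquad|S(f)|\le T^{-2}R(f)^2,\label{eq:taylor}\\
\|f-h\|\le2|w(f)-w(h)|+10T^{-2}\le T^{-2}(2R(f)+10).\label{eq:local}
\end{gather}
In particular,
\begin{equation}\label{eq:Lsize}
|L(f)|\le CT^{-2}(1+R(f))^2.
\end{equation}

\emph{Step 2. The upper estimate in \eqref{eq:claim}.} For $\varphi_2$ and $\varphi_3$ it follows from \eqref{eq:Psi} and \eqref{eq:quadratic}. For $\varphi_4$ it follows from $T^{-3}=T^2\e$. For $\varphi_1$, assume $R(g)\le R(f)$. Then
$$
|S(f)-S(g)|\le\frac{2R(f)}T|v(f)-v(g)|\le2R(f)\ell T^2\|f-g\|.
$$
So \eqref{eq:taylor} gives
$$
e^{-R(f)^2}|L(f)-L(g)|\le C\ell T^2\|f-g\|+20T^{-3}.
$$
Also, by \eqref{eq:Lsize} and \eqref{eq:Psi},
$$
|L(g)|\big(e^{-R(g)^2}-e^{-R(f)^2}\big)\le CT^{-2}\int_{R(g)}^{R(f)}(1+r)^2re^{-r^2}dr\le C\ell T^2\|f-g\|.
$$
The sum of the last two left sides bounds $|\varphi_1(f)-\varphi_1(g)|$.

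\emph{Step 3. The lower estimate in \eqref{eq:claim}.} Write $d=d(h,h')$ and $R=R(h')$, and use the four functions attached to $(h,h')$. In order, they give
$$
e^{-R^2}|L(h')|\le d,\qquad T^{-2}\min(R^2,1)\le2d,\qquad|w(h')-w(h)|\le d,\qquad T^{-3}\le d.
$$
If $R\le1$, then \eqref{eq:taylor} yields $\|h'-h\|\le(e+2+10)d$. If $R>1$, then the first inequality in \eqref{eq:local} yields $\|h'-h\|\le22d$.

\emph{Step 4. Reduction of the dimension.} The Gaussian kernel is positive definite. Hence there are unit vectors $E(f)$ with $\langle E(f),E(g)\rangle=\exp(-|\Psi(f)-\Psi(g)|^2)$. Let $(e_f)_{f\in\N}$ be orthonormal, and put
$$
\Phi(f)=\big(E(f)\otimes v(f),\ E(f),\ w(f),\ e_f\big).
$$
Then $|\Phi(f)|=2$, and each $\varphi\in\mathcal F$ has the form $\langle a_\varphi,\Phi(\circ)\rangle$ with $|a_\varphi|\le3$. This is clear for $\varphi_2,\varphi_3,\varphi_4$, and
$$
a_{\varphi_1}=\big(2E(h)\otimes B_xv(h),\ -2\langle B_xv(h),v(h)\rangle E(h),\ 0,\ 0\big).
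$$
Apply Lemma~\ref{lem:JL} to all the vectors $\Phi(f)$ and $a_\varphi$, with $t=T^{-3}/4$. We obtain a linear map $\mathcal P$ into $\RR^n$, where
$$
n\le CT^6\log|\N|\le CD^2\e^{-16/5}\log(2/\e).
$$
Let $p(z)=\max_{\varphi\in\mathcal F}|\langle\mathcal Pa_\varphi,z\rangle|$. For distinct $f,g\in\N$,
$$
|p(\mathcal P\Phi(f)-\mathcal P\Phi(g))-d(f,g)|\le T^{-3}/2\le d(f,g)/2.
$$
Set $\|z\|_*=p(z)/(C_1\ell T^2)$. By \eqref{eq:claim}, for a sufficiently large absolute constant $C_1$,
\begin{equation}\label{eq:embed}
\frac{\|f-g\|}{44C_1\ell T^2}\le\|\mathcal P\Phi(f)-\mathcal P\Phi(g)\|_*\le\frac{\|f-g\|+\e}2,\qquad f,g\in\N.
\end{equation}
For $f\in\K$ choose $\pi f\in\N$ within $\e/2$ of $f$. Define $\Theta f=\mathcal P\Phi(\pi f)$ and $M\Theta f=\pi f$. By \eqref{eq:embed}, $M$ is well defined, and \eqref{eq:acc}--\eqref{eq:dec} hold with $\Gamma=44C_1\ell T^2$.\qed

\section{Proofs of the theorems in Section~\ref{sec:examples}}\label{sec:exproofs}

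\subsection{Proof of Theorem~\ref{thm:relu}}

Here constants may depend on $\gamma$. The sphere has an $r$-net of at most $(3/r)^{q+1}$ points for $r\le1$, and $G$ is $\gamma$-Lipschitz in each variable. So $G\in\G(Cq)$, and (a) follows from Theorem~\ref{thm:upper}. For (b), we apply Theorem~\ref{thm:lower} to a kernel made of waves.

\emph{Step 1. Waves in the variation class.} Write $x=(x',t)\in\SS^q$, with $x'\in\RR^q$. Let $w\in\RR^q$, $|w|\le1$, and $\varphi\in C_c^\infty(-2,2)$. Then
\begin{equation}\label{eq:wave}
\frac1{\gamma!}\int_{-2}^2(w\cdot x'-bt)_+^\gamma\,\varphi^{(\gamma+1)}(b)\,db=\operatorname{sgn}(t)\,t^\gamma\varphi(w\cdot x'/t),
\end{equation}
where the right side is $0$ for $t=0$. For $t>0$ this is Taylor's formula. For $t\le0$ one uses in addition that $\varphi^{(\gamma+1)}$ annihilates polynomials of degree at most $\gamma$. By homogeneity, the function \eqref{eq:wave} lies in $C\|\varphi^{(\gamma+1)}\|_\infty\K(G)$.

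Fix $\chi\in C_c^\infty(-2,2)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. For an integer $L\ge1$, let $\YY'=\{0,\dots,L-1\}^q$. For $\xi\in\YY'$, let $G'(\circ,\xi)$ be the function \eqref{eq:wave} with
$$
w=\frac\xi{L\sqrt q},\qquad\varphi(b)=\chi(b)\cos(2\pi qLb-\pi/4).
$$
Then $|G'|\le1$ and $\K(G')\subset A\K(G)$, where $A=C(qL)^{\gamma+1}$. In particular, $G'$ is $\gamma A$-Lipschitz in $x$. Since $|\YY'|=L^q$, we have $G'\in\G(D')$ with $D'=Cq\log(2qL)$.

\emph{Step 2. An orthogonal system.} Let $\nu$ be uniform on $\YY'$. The functions $\psi_j(\xi)=\cos(2\pi j\cdot\xi/L-\pi/4)$, $j\in\YY'$, are orthogonal in $L^2(\nu)$ and have squared norm $1/2$. Let $x_j\in\SS^q$ be the unit vector in the direction of $(j/(L\sqrt q),1)$. Its last coordinate $t_j$ is at least $2^{-1/2}$, and $G'(x_j,\xi)=t_j^\gamma\psi_j(\xi)$. Hence
$$
\Delta_m(G')\ge2^{-1-\gamma/2},\qquad m\le L^q.
$$

\emph{Step 3. Proof of} (b). An $(n,\Gamma,\e)$-scheme for $\K(G)$ gives an $(n,\Gamma,A\e)$-scheme for $\K(G')$, through $f\mapsto A\Theta(f/A)$ and $z\mapsto AM(z/A)$. Given an integer $T\ge1$, take $L=\lceil(nT^{16})^{1/q}\rceil$, so that $D'\le C(\Lambda+\log T)$. Theorem~\ref{thm:lower} shows that
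\begin{equation}\label{eq:relu}
c_1\le\Gamma T^3A\e+\Gamma T^{-2}\sqrt{\Lambda+\log T}
\end{equation}
for some $c_1=c_1(\gamma)\in(0,1]$. (If $A\e>1$, this is trivial.)

Take $T=\lceil K\Gamma^{1/2}\Lambda^{1/4}\rceil$ with $K\ge1$. Then $\log T\le\log(2K)+\Lambda$. The last term in \eqref{eq:relu} is thus at most $K^{-2}\sqrt{2+\log(2K)}$, which is below $c_1/2$ for a suitable $K=K(\gamma)$. Therefore
$$
\e\ge\frac{c_1}{2\Gamma T^3A}\ge\frac{c}{\Gamma T^3q^{\gamma+1}(nT^{16})^{(\gamma+1)/q}}.
$$
Substituting the value of $T$ proves (b).

\emph{Step 4. Proof of} (c). Let $\kappa=1-5\theta/2\in(0,1]$ and $q\ge16(\gamma+1)/\kappa$. Suppose that $n\le\e^{-\kappa q/(4\gamma+4)}$ and $\Gamma=\e^{-\theta}$. Then $\Lambda\le Cq\log(2q/\e)$, and
$$
(n\Gamma^8\Lambda^4)^{(\gamma+1)/q}\le\e^{-\kappa/2}\Lambda^{1/4}.
$$
Part (b) now gives $\e^{\kappa/2}\log(2q/\e)\ge cq^{-\gamma-2}$. This is false for $\e\le q^{-C}$ when $C=C(\gamma,\theta)$ is large.\qed

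\subsection{Proof of Theorem~\ref{thm:zonal}}

By Example~\ref{ex:holder}, both kernels belong to $\G(C_\gamma Q)$. Both have the form $G(x,y)=\langle\alpha(x),\beta(y)\rangle$ with $|\alpha|,|\beta|\le C_\gamma$. For the Laplace kernel this holds because it is positive definite. For the zonal kernel, use $(x\cdot y)^r=\langle x^{\otimes r},y^{\otimes r}\rangle$ and the absolute summability of the Taylor coefficients of $(1-u)^\gamma$.

Let $t=\e/4$. Apply Lemma~\ref{lem:JL} to the vectors $\alpha(x)$, $x\in X_t$, and $\beta(y)$, $y\in Y_t$. This gives a map $\mathcal P$ into $\RR^n$ with $n\le C_\gamma Q\e^{-2}\log(2/\e)$. For $f\in\K$, choose $a_y$, $y\in Y_t$, with $\sum|a_y|\le1$ and $\|f-\sum a_yG(\circ,y)\|\le t$. Define
$$
\Theta f=\sum_{y\in Y_t}a_y\mathcal P\beta(y),\qquad\|z\|_*=\max_{x\in X_t}|\langle\mathcal P\alpha(x),z\rangle|.
$$
Then $|\langle\mathcal P\alpha(x),\Theta f\rangle-f(x)|\le2t$ for $x\in X_t$, and so
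$$
\|f-g\|-6t\le\|\Theta f-\Theta g\|_*\le\|f-g\|+4t.
$$
Thus \eqref{eq:enc} and \eqref{eq:sep} hold with $\Gamma=1$, and \eqref{eq:mcshane} supplies $M$.\qed

\end{document}
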